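# Sharp Bounds for the Iteration Complexity of Clipped Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal policy optimization with a clipped objective (PPO-Clip) is a standard method for training robots and language models. However, it is not known how many iterations it needs when the clipping is active, since existing global rates rely on small steps or on added regularization. In this paper, we determine the worst-case iteration complexity of tabular PPO-Clip when each iteration maximizes the expected clipped objective. If the advantage estimates are sufficiently noisy, which a learner can always arrange, the update equals the maximal distribution shift known from causal sensitivity analysis. This leads to matching upper and lower bounds. With horizon $H$, $A$ actions, and a fixed clip range $[1-\varepsilon_-,1+\varepsilon_+]$, reaching accuracy $\delta$ takes $\Theta((1+\rho)^H\log(A/\delta))$ iterations, where $\rho=-\log(1-\varepsilon_-)/\log(1+\varepsilon_+)$. In particular, symmetric clipping needs $\Omega(2^H)$ iterations, even with unlimited data and an exact critic. We also obtain the sharp rate for discounted problems and the amount of asymmetry required for polynomial time. Finally, we give an action-dependent lower clip under which the complexity is nearly linear in $H$.

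## 1 Introduction

Policy optimization underlies many applications of reinforcement learning, from locomotion to the post-training of language models. Most of these use PPO-Clip [14] or a descendant such as GRPO [15] or DAPO [21]. In each iteration, these methods collect data with the current policy and then maximize a surrogate objective in which the ratio of new to old action probabilities is clipped.

A basic question is how many such iterations are needed to find a near-optimal policy. For natural policy gradient, the number is polynomial in the horizon and the inverse accuracy [1]. PPO-Clip is commonly viewed as a cheap substitute for methods of this kind, so one may expect a similar guarantee. Huang et al. [8] raised the question of a convergence rate for PPO-Clip and answered it for a variant with small inner steps. There, the clip range affects only a constant factor. However, the purpose of clipping is to let the surrogate be optimized until the clip stops the update. In this regime, the question has remained open.

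Our starting point is a result from **causal sensitivity analysis**. Frauen, Melnychuk, and Feuerriegel [6] consider all distributions whose density ratio to a reference lies between two constants. They show that one of these, a two-level reweighting at a quantile, maximizes all upper tail probabilities simultaneously. In their setting, it describes the worst effect of an unobserved confounder. We show that it also describes an iteration of PPO-Clip. Because it is extremal for every threshold, we can follow the algorithm through a scalar recursion even while the ranking of the actions changes.

**Contributions:** We settle the iteration complexity of tabular PPO-Clip with exact maximization of the expected objective. (1) We show that noise in the advantage estimates turns clipping into an exact penalty, so that the update is a maximal shift. Without noise, the method can fail to converge. (2) We prove matching upper and lower bounds. They do not involve the number of states or any distribution mismatch coefficient. They are exponential in the horizon, with a base determined by the clip range. (3) We characterize the clip ranges that give polynomial time. The best action-independent choice has complexity $\widetilde\Theta(H^2/\varepsilon_+)$, and an action-dependent choice has complexity $\widetilde\Theta(H/\varepsilon_+)$.

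## 2 Related work

We review three lines of work and indicate which ideas we take from them.

**Policy optimization without clipping:** Natural policy gradient and policy mirror descent converge globally at rate $O(1/k)$ or faster [1, 20]. In contrast, Li et al. [10] showed that softmax policy gradient can take exponential time. We borrow their idea of a chain of states along which delays compound. In their construction, the delays come from vanishing gradients. In ours, every surrogate is maximized exactly, and the update does not depend on visitation probabilities.

**Convergence of PPO-Clip:** Huang et al. [8] use a hinge-loss form of the clipped objective, which we also use. They prove asymptotic convergence of a tabular variant, and an $O(1/\sqrt T)$ rate over $T$ iterations for a neural variant with inner steps of size $O(1/\sqrt T)$. Other works analyze gradient-based PPO as an approximate ascent method [4, 9] or together with a learned critic [16]. Global guarantees are available for regularized objectives [3, 11] and for a method that clips ratios of whole responses and adds a KL term [7]. It is known that clipping need not confine the ratio [18] and that it slows the growth of unlikely actions [19]. The latter observation motivates the enlarged upper clip of DAPO [21].

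**Bounded density ratios:** Quantile thresholds give sharp bounds under the marginal sensitivity model [5]. The version in terms of stochastic dominance that we use is from [6]. In reinforcement learning, explicit ratio constraints were studied by Vuong et al. [17] and Ao et al. [2]. The latter derive the thresholded update in closed form, prove that it improves the policy, and argue that PPO approximates it. Our results give a condition under which this approximation is exact, and they determine the convergence rate of the constrained update.

**Research gap:** We are not aware of a previous global rate, or of a superpolynomial lower bound, for PPO-Clip with a fixed clip range and a maximized, unregularized surrogate.

## 3 PPO-Clip as a bounded distribution shift

We first define the algorithm (Sec. 3.1) and our condition on the advantage estimates (Sec. 3.2). We then characterize a single iteration (Sec. 3.3).

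**Notation:** Logarithms are natural, $x_+=\max\{x,0\}$, and $x_-=\max\{-x,0\}$. The notation $\widetilde\Theta$ hides logarithmic factors. The clip parameters satisfy $0<\varepsilon_-\le\varepsilon_+\le 1/2$, which covers the usual choices. We write

$$u=\log(1+\varepsilon_+),\qquad d=-\log(1-\varepsilon_-),\qquad \rho=d/u .$$

Then $\varepsilon_+/2\le u\le\varepsilon_+$ and $\varepsilon_-\le d\le2\varepsilon_-$. Also $\rho\le2$, because $(1-\varepsilon_+)(1+\varepsilon_+)^2\ge1$.

### 3.1 Problem setup

We consider Markov decision processes (MDPs) with finitely many states, $A\ge2$ actions, and integrable random rewards. Every state is reachable from the initial distribution $\nu$. An MDP is *episodic with horizon $H$* if it is undiscounted, its states form layers $1,\dots,H$, and each action in layer $h$ leads to layer $h-1$ or ends the episode. It is *discounted* if transitions are arbitrary and rewards are discounted by $\gamma<1$.

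We normalize expected returns so that $Q^\pi(s,a)\in[0,1]$ for all policies $\pi$. Realized rewards may lie outside this interval. For policies $\pi_0,\pi_1,\dots$, we write $V_k$ and $Q_k$ for the value functions and $\Delta_k=\mathbb E_{s\sim\nu}[V^*(s)-V_k(s)]$ for the error.

An *advantage estimate* is an integrable random variable $\hat A_k$ with conditional mean

$$\mu_k(s,a)=\mathbb E[\hat A_k\mid s,a]=\frac{Q_k(s,a)-b_k(s)}{\sigma_k(s)}\tag{1}$$

for some baseline $b_k(s)$ and scale $\sigma_k(s)>0$.

**Definition 1 (PPO-Clip).** Let $\pi_0$ be uniform, let $w_k(s)$ be the (discounted) visitation frequency of $s$ under $\pi_k$, and write $r=\pi(a\mid s)/\pi_k(a\mid s)$. Then $\pi_{k+1}$ is any maximizer of

$$L_k(\pi)=\sum_{s,a} w_k(s)\,\pi_k(a\mid s)\;\mathbb E\Big[\min\big\{r\hat A_k,\ \mathrm{clip}(r,1-\varepsilon_-,1+\varepsilon_+)\hat A_k\big\}\,\Big|\,s,a\Big]$$

over the policies whose support is contained in that of $\pi_k$.

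This is the objective of [14] in the limit of large batches. As in implementations, each sampled advantage is clipped before the average is taken.

### 3.2 Noise-dominated advantage estimates

The clipped objective is nonlinear in $\hat A_k$. Its maximizer therefore depends on the noise even when the batch is infinite.

**Definition 2.** The advantage estimates are *noise-dominated* if, for all $k$, $s$, and $a$,

$$\mathbb E\big[\,|\hat A_k|\;\big|\;s,a\big]>3\max_{a'}|\mu_k(s,a')| .$$

Informally, the randomness of a rollout exceeds the effect of a single action.

**Example 1 (Noisy rewards).** Suppose each reward contains an independent term that is uniform on $\{-4,4\}$. Let $\hat A_k$ be the Monte Carlo, temporal-difference, or generalized advantage estimate [13] computed with the exact $V_k$. Then $|\mu_k|\le1$. Moreover, $\mathbb E[|\hat A_k|\mid s,a]\ge4$, because $|z+4|+|z-4|\ge8$ for all $z$.

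**Example 2 (Binary outcomes).** Suppose an episodic MDP has only a terminal reward $R\in\{-3,4\}$. This is a rescaled success indicator whose success probabilities lie in $[3/7,4/7]$. Let $\hat A_k=(R-b)/\sigma$ with $b\in[0,1]$, which includes the large-group limit of the GRPO advantage. Then $\mathbb E[|R-b|\mid s,a]>3\ge3|Q_k-b|$.

**Example 3 (Added noise).** In any MDP, a learner whose estimates satisfy $|\mu_k|\le1$ can add an independent uniform element of $\{-4,4\}$ to each of them. Hence, Definition 2 does not restrict the class of MDPs.

Some condition of this kind is needed. With noise-free advantages, PPO-Clip can delete the optimal action in its first iteration, for every clip range (Appendix C).

**Definition 3 (Iteration complexity).** $N(H,A,\delta)$ is the smallest $K$ such that $\Delta_k\le\delta$ for all $k\ge K$, uniformly over episodic MDPs with horizon $H$ and $A$ actions, noise-dominated estimates, and choices of maximizers. We define $N_\gamma(A,\delta)$ in the same way for discounted MDPs.

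### 3.3 The clipped update is a maximal shift

Define the increasing function

$$g(x)=\min\big\{(1+\varepsilon_+)\,x,\ \ 1-(1-\varepsilon_-)(1-x)\big\}.$$

A set of probability $x$ can receive probability at most $g(x)$ when all ratios lie in the clip range.

**Theorem 1.** *Let $\pi_k$ have full support and let the estimates be noise-dominated. Then the maximizers of $L_k$ are exactly the policies that solve, at every state $s$,*

$$\max_{\pi(\cdot\mid s)}\ \sum_a\pi(a\mid s)\,Q_k(s,a)\quad\text{subject to}\quad 1-\varepsilon_-\le\frac{\pi(a\mid s)}{\pi_k(a\mid s)}\le1+\varepsilon_+\ \text{ for all }a.\tag{2}$$

*Every maximizer $\pi_{k+1}$ satisfies $Q_{k+1}\ge Q_k$ and, for all $s$ and $v\in\mathbb R$,*

$$\pi_{k+1}(G\mid s)=g\big(\pi_k(G\mid s)\big),\qquad\text{where } G=\{a:Q_k(s,a)\ge v\}.\tag{3}$$

*Proof.* See Appendix A.1. ∎

Eq. (3) is the maximal right shift of [6, Theorem 1], applied to the law of $Q_k(s,a)$ under $a\sim\pi_k(\cdot\mid s)$. The corresponding sensitivity bounds are $s^+=1/(1-\varepsilon_-)$ and $s^-=1/(1+\varepsilon_+)$. The new part of Theorem 1 is that the unconstrained clipped objective enforces Eq. (2). All results below also apply to methods that impose Eq. (2) explicitly, with no condition on the noise.

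## 4 Bounding the iteration complexity

In this section, the estimates are noise-dominated and $\delta\in(0,1/8]$. We first relate PPO-Clip to value iteration (Sec. 4.1) and derive our main bounds (Sec. 4.2). We then study the choice of the clip range (Sec. 4.3) and inexact updates (Sec. 4.4).

### 4.1 Shifting upper level sets

We begin with the intuition. The update in Eq. (3) depends on the order of the action values but not on the gaps between them. Consider an optimal action that looks slightly worse than the others until the policy at later states has improved. If this takes $T$ iterations, its probability falls to about $e^{-dT}$. Afterwards, it grows by at most $e^u$ per iteration, so recovery takes about $\rho T$ further iterations. The preceding state now has to wait until time $(1+\rho)T$, and the argument repeats.

It is less clear that nothing worse can happen. Actions may overtake each other many times, and no single action needs to gain probability steadily. We therefore follow the set of all actions whose value exceeds a fixed threshold. This set can only grow, and Eq. (3) applies to it in every iteration, whatever the order inside or outside it.

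**Lemma 1.** *For an integer $T\ge0$ and $\eta\in(0,1)$, let*

$$T'=T+\Big\lceil\frac{dT+\log A}{u}\Big\rceil+\Big\lceil\frac{\log(1/\eta)}{d}\Big\rceil .$$

*Then $V_k(s)\ge\max_aQ_T(s,a)-\eta$ for all $s$ and all $k\ge T'$.*

*Proof.* See Appendix A.2. ∎

Thus, PPO-Clip completes a Bellman backup roughly each time its iteration count grows by the factor $1+\rho$.

### 4.2 Matching upper and lower bounds

We write

$$\Lambda_H=\sum_{i=0}^{H-1}(1+\rho)^i=\frac{(1+\rho)^H-1}{\rho},\qquad m=\min\{H,\ 2+1/\rho\}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that $N=N(H,A,\delta)$ satisfies*

$$N\le\Lambda_H\Big(\frac{\log A}{u}+\frac{\log(2m^2/\delta)}{d}+2\Big),\tag{4}$$

$$N\ge c\,\Lambda_H\Big(\frac{\log A}{u}+\frac1{d\log(2m)}\Big)+c\,(1+\rho)^H\,\frac{\log(1/\delta)}{d}.\tag{5}$$

*With explicit constants,*

$$N\ge\Lambda_{H-1}\frac{\log A}{u}+\frac{(1+\rho)^{H-1}}{d}\log\frac1{4m^2\delta}.\tag{6}$$

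*The lower bounds hold on an MDP with $H$ states and deterministic transitions, for every noise-dominated estimate and every choice of maximizers. Its rewards can be taken as in Example 1 or Example 2.*

*Proof.* See Appendices A.3 and A.4. ∎

Hence, $N$ equals $\Lambda_H(\log(A)/u+1/d)$ up to factors logarithmic in $m$ and $1/\delta$, uniformly over clip ranges. For a fixed clip range, the bounds match up to constants.

**Corollary 1 (Fixed clip range).** *With constants depending only on $(\varepsilon_-,\varepsilon_+)$,*

$$N(H,A,\delta)=\Theta\big((1+\rho)^H\log(A/\delta)\big).$$

*Symmetric clipping needs $\Omega(2^H)$ iterations, with an absolute constant. This remains true if $\varepsilon_-=\varepsilon_+\in(0,1/2]$ changes arbitrarily between iterations.*

*Proof.* See Appendix B.1. ∎

**Corollary 2 (Discounted MDPs).** *Let $\gamma\in[1/2,1)$ and $\beta=\log(1+\rho)/\log(1/\gamma)$. There are $c,C>0$, depending only on $(\varepsilon_-,\varepsilon_+)$, such that*

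$$c\,\Big(\frac1{8\delta}\Big)^{\beta}\log A\ \le\ N_\gamma(A,\delta)\ \le\ C\,\Big(\frac2\delta\Big)^{\beta}\log A .$$

*Proof.* See Appendix B.2. ∎

For fixed $\gamma$ and $A$, the worst-case error after $k$ iterations is therefore $\Theta(k^{-1/\beta})$. The common choice $\varepsilon_\pm=0.2$ and $\gamma=0.99$ gives $\beta\approx79.5$, whereas natural policy gradient has error $O(1/k)$ [1].

### 4.3 Choosing the clip range

The exponential growth is governed by the ratio of the two clip parameters. It can be removed by making the lower one much smaller.

**Corollary 3 (Polynomial time).**

*(a) Fix $A$ and $\delta$. Let the clip range depend on $H$, with $1/\varepsilon_-$ polynomially bounded. Then $N$ is polynomially bounded in $H$ if and only if $\varepsilon_-/\varepsilon_+=O(\log(H)/H)$.*

*(b) For $\varepsilon_-=\varepsilon_+/H$, we have $N=O\big((H\log A+H^2\log(H/\delta))/\varepsilon_+\big)$.*

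*(c) Every schedule of lower clips $\varepsilon_{-,k}\in(0,\varepsilon_+]$, even one tuned to the MDP, needs $\Omega\big((H\log A+H^2/\log(2H))/\varepsilon_+\big)$ iterations in the worst case.*

*Proof.* See Appendix B.3. ∎

To go below $H^2$, we let the lower clip shrink only for actions that are already unlikely.

**Theorem 3 (Action-dependent clipping).** *Let $\varepsilon_+=\varepsilon\le1/2$ and $\tau=\delta/(2H)$. In iteration $k$, use the lower clip*

$$\varepsilon_-(s,a)=\varepsilon\Big(1-\frac{\tau}{A\,\pi_k(a\mid s)}\Big).\tag{7}$$

*Then, in every episodic MDP with horizon $H$, we have $\Delta_k\le\delta$ for all*

$$k\ \ge\ H\Big\lceil\frac{\log(A/\tau)}{\log(1+\varepsilon)}\Big\rceil+H\Big\lceil\frac{\log(1/\tau)}{-\log(1-\varepsilon)}\Big\rceil=O\Big(\frac H\varepsilon\log\frac{AH}\delta\Big).$$

*Conversely, every rule for choosing lower clips in $[0,\varepsilon]$ needs $\Omega(H/(\varepsilon\log(2H)))$ iterations in the worst case.*

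*Proof.* See Appendix B.4. ∎

### 4.4 Inexact updates

The exponential lower bound survives inexact optimization, and the upper bound tolerates a small bias in the critic.

**Corollary 4.** *Consider episodic MDPs.*

*(a) Suppose that each $\pi_{k+1}$ agrees entrywise with a maximizer of $L_k$ up to a factor $e^{\pm\zeta}$, where $\zeta<d$. Then the MDP from Theorem 2 requires $\Omega\big((1+\frac{d-\zeta}{u+\zeta})^H\big)$ iterations, with a constant depending only on $(\varepsilon_-,\varepsilon_+,\zeta)$. For $A=2$, the hypothesis holds if each iteration takes at least $(u+d)/\zeta$ sign-gradient steps of size $\zeta/2$ on the softmax logits.*

*(b) Suppose that Eq. (1) holds with some $\hat Q_k$ in place of $Q_k$, where $|\hat Q_k-Q_k|\le\xi$. Then $\Delta_k\le\delta+2H\xi(k+1)$ whenever $k$ is at least the right-hand side of Eq. (4).*

*Proof.* See Appendix B.5. ∎

For example, with $\varepsilon_\pm=0.2$, taking 21 sign-gradient steps of size $0.01$ per iteration still requires $\Omega(2^H)$ iterations. In the polynomial regime of Corollary 3, a critic with inverse-polynomial bias is sufficient.

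## 5 Numerical illustration

Table 1 evaluates Eq. (4), Eq. (6), and Theorem 3 on a small problem size. The entries are values of the proved bounds, rounded outwards, and not simulation results.

**Table 1:** Worst-case number of iterations for $H=30$, $A=2$, and $\delta=0.01$.

| Clip parameters $(\varepsilon_-,\varepsilon_+)$ | Base $1+\rho$ | Lower bound | Upper bound |
|---|---|---|---|
| $(0.2,\ 0.2)$, as in [14] | $2.22$ | $9\cdot10^{10}$ | $9\cdot10^{11}$ |
| $(0.2,\ 0.28)$, as in [21] | $1.90$ | $9\cdot10^{8}$ | $1.1\cdot10^{10}$ |
| $(0.2/H,\ 0.2)$ | $1.04$ | – | $10^{5}$ |
| Eq. (7) with $\varepsilon=0.2$ | – | – | $2{,}730$ |

Enlarging the upper clip as in DAPO lowers the base, but the complexity stays exponential. Shrinking the lower clip has a much larger effect, although it makes each update smaller.

## 6 Discussion

**Assumptions:** We study tabular policies and the expected objective. The lower bounds therefore cannot be attributed to limited data or to function approximation. The upper bounds concern optimization and do not address exploration. All bounds are worst-case, and the upper bounds may be very loose on a given MDP.

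**Role of the noise:** With exact advantages, clipping only removes the incentive to leave the clip range. With noise-dominated estimates, each action receives advantages of both signs, and leaving the range has a cost. The constant 3 in Definition 2 is sufficient, and we have not optimized it.

**Finite batches and regularization:** In the hard instance, optimal actions become so unlikely that a realistic batch would not contain them. Our analysis does not cover finite batches. It also does not cover entropy bonuses or KL penalties, which counteract very small probabilities and may act similarly to Eq. (7).

**Conclusion:** The maximal shift from causal sensitivity analysis describes the update of PPO-Clip exactly when the advantage estimates are noise-dominated. This gives the worst-case iteration complexity of the method. It is exponential in the horizon for every fixed clip range and becomes polynomial after a small change to the lower clip.

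## A Proofs of the main bounds

### A.1 Proof of Theorem 1

For later use, we allow the lower clip $\varepsilon_-(a)\in[0,1)$ to depend on the action.

Since $\pi_k$ has full support, all $w_k(s)$ are positive. Hence, $L_k$ is maximized separately at each state. Fix $s$ and write $p=\pi_k(\cdot\mid s)$, $r_a=\pi(a\mid s)/p(a)$, $\mu_a=\mu_k(s,a)$, and $\alpha_a^\pm=\mathbb E[(\hat A_k)_\pm\mid s,a]$. Treating the two signs of $\hat A_k$ separately, the objective at $s$ equals

$$\sum_ap(a)\Big[r_a\mu_a-\alpha_a^+\,(r_a-1-\varepsilon_+)_+-\alpha_a^-\,(1-\varepsilon_-(a)-r_a)_+\Big].$$

It is continuous on the simplex, so maximizers exist. We have $\mu_a=\alpha_a^+-\alpha_a^-$, and Definition 2 gives

$$\alpha_a^\pm=\tfrac12\big(\mathbb E[|\hat A_k|\mid s,a]\pm\mu_a\big)>\max_{a'}|\mu_{a'}| .$$

**Maximizers lie in the clip range:** Suppose $r_a>1+\varepsilon_+$. Then $r_{a'}<1$ for some $a'$. Move a small amount of probability from $a$ to $a'$. The penalty at $a'$ does not increase, so the gain per unit of probability is at least

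$$\mu_{a'}-\mu_a+\alpha_a^+=\mu_{a'}+\alpha_a^->0 .$$

Suppose instead that $r_a<1-\varepsilon_-(a)$. Then $r_{a'}>1$ for some $a'$. Moving a small amount from $a'$ to $a$ gains, per unit, at least

$$\mu_a-\mu_{a'}+\alpha_a^-=\alpha_a^+-\mu_{a'}>0 .$$

Neither case can occur at a maximizer. Inside the clip range, the penalties vanish, and the objective is an increasing affine function of $\sum_a\pi(a\mid s)Q_k(s,a)$. This proves the equivalence with Eq. (2). In particular, $\pi_{k+1}$ has full support.

**Maximal shift:** Let $p'=\pi_{k+1}(\cdot\mid s)$ and $G=\{a:Q_k(s,a)\ge v\}$. We claim that

$$p'(G)=\min\Big\{(1+\varepsilon_+)\,p(G),\ \ 1-\sum_{a\notin G}(1-\varepsilon_-(a))\,p(a)\Big\}.\tag{8}$$

Feasibility gives "$\le$". If the inequality were strict, some $a\in G$ would be below its upper limit and some $a'\notin G$ would be above its lower limit. Since $Q_k(s,a)\ge v>Q_k(s,a')$, moving probability from $a'$ to $a$ would increase the objective. This proves Eq. (8), which is Eq. (3) when $\varepsilon_-$ is constant.

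**Monotonicity:** The policy $\pi_k$ is feasible in Eq. (2). Thus, $\sum_a\pi_{k+1}(a\mid s)Q_k(s,a)\ge V_k(s)$ for all $s$. Repeatedly applying the monotone Bellman operator of $\pi_{k+1}$ gives $V_{k+1}\ge V_k$ [12], and hence $Q_{k+1}\ge Q_k$. ∎

### A.2 Proof of Lemma 1

**Iterates of $g$:** Let $x^*=\varepsilon_-/(\varepsilon_-+\varepsilon_+)$. We have $g(x)=e^ux$ for $x\le x^*$ and $1-g(x)=e^{-d}(1-x)$ for $x\ge x^*$. Also, $g(x)\ge x$ on $[0,1]$.

Starting from $x\in(0,1]$, the iterates reach $[x^*,1]$ within $\lceil\log(1/x)/u\rceil$ steps. Otherwise, each step would multiply by $e^u$, and the result would be at least $1$. From then on, the distance to $1$ contracts by $e^{-d}$ per step. Therefore, the $n$-fold composition satisfies

$$g^{n}(x)\ge1-\eta\qquad\text{for all}\quad n\ge\Big\lceil\frac{\log(1/x)}u\Big\rceil+\Big\lceil\frac{\log(1/\eta)}d\Big\rceil.\tag{9}$$

**Level sets:** Fix $s$ and let $v=\max_aQ_T(s,a)$. For $k\ge T$, define

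$$G_k=\{a:Q_k(s,a)\ge v\},\qquad x_k=\pi_k(G_k\mid s).$$

The set $G_T$ is nonempty, and Eq. (2) gives $\pi_T(a\mid s)\ge e^{-dT}/A$ for every $a$. Hence, $x_T\ge e^{-dT}/A$. Since $Q_{k+1}\ge Q_k$, we have $G_k\subseteq G_{k+1}$. By Eq. (3),

$$x_{k+1}\ge\pi_{k+1}(G_k\mid s)=g(x_k).$$

As $g$ is increasing, Eq. (9) gives $x_k\ge1-\eta$ for $k\ge T'$. Finally, $Q_k\ge0$ and $v\le1$ imply $V_k(s)\ge x_kv\ge v-\eta$. ∎

### A.3 The hard instance

Define the strictly decreasing sequence

$$\ell_1=1,\qquad \ell_h=\delta\,\frac{h}{h-1}\quad(h\ge2).$$

It satisfies $\ell_h>\delta$ for all $h$, $\ell_2=2\delta\le1/4$, and $1-\ell_{h+1}/\ell_h=h^{-2}$ for $h\ge2$.

The *chain* has states $1,\dots,H$ and starts at $H$. Each state has one action *go* and $A-1$ actions *stop*.

- Stopping at $h$ ends the episode with mean reward $1-\ell_h$.
- Going at $h\ge2$ leads to $h-1$ with mean reward $0$.
- Going at $1$ ends the episode with mean reward $1$.

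Only the mean rewards matter below, so the rewards can be distributed as in Example 1 or Example 2. We have $V^*\equiv1$. Write $p_h(k)=\pi_k(\text{go}\mid h)$ and $e_h(k)=1-V_k(h)$, with $e_0=0$. Then

$$e_h=(1-p_h)\,\ell_h+p_h\,e_{h-1}.\tag{10}$$

Going at $h$ is strictly worse than stopping if and only if $e_{h-1}>\ell_h$. Define

$$t_h=\inf\{k:\ e_h(k)\le\ell_{h+1}\}.$$

For $k<t_H$, we have $\Delta_k=e_H(k)>\delta$. It therefore suffices to bound $t_H$ from below, and we may assume that it is finite.

To cover schedules and inexact updates at once, we consider any policy sequence that starts from the uniform policy and has two properties, for some $u_k,d_k>0$ and $\kappa\ge1$:

- **(P1)** $e^{-\kappa d_k}\le\pi_{k+1}(a\mid h)/\pi_k(a\mid h)\le e^{u_k}$ for all $a$ and $h$.
- **(P2)** If $e_{h-1}(k)>\ell_h$ and $p_h(k)\le1/2$, then $p_h(k+1)\le e^{-d_k}p_h(k)$.

PPO-Clip has both properties with $\kappa=1$, $u_k=u$, and $d_k=d$. Indeed, (P1) is Eq. (2). In (P2), the stop actions form an upper level set of probability at least $1/2\ge x^*$, so Eq. (3) gives $p_h(k+1)=e^{-d}p_h(k)$. The same argument applies if the clip range changes with $k$.

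Let $U(k)=\sum_{i<k}u_i$, $D(k)=\sum_{i<k}d_i$, and $y_h=D(t_h)$. Set $n_1=0$ and $n_h=\lfloor(h-1)/\lceil7\log h\rceil\rfloor$ for $h\ge2$.

**Lemma 2.** *Under (P1) and (P2), we have $t_1\le\dots\le t_H$, and the following hold.*

*(i) $\kappa y_1\ge\log(1/(4\delta))$ and $U(t_1)\ge\log(3A/4)$.*

*(ii) $\kappa(y_h-y_1)\ge n_h\log2$ for all $h$.*

*(iii) $U(t_h)-U(t_{h-1})\ge y_{h-1}+\log A-2\log h$ for $h\ge2$.*

*(iv) Let $\rho>0$ be any number with $d_k\ge\rho u_k$ for all $k$, and define $\Lambda$ and $m$ from it. Then, for $1\le j\le H$,*

$$y_H\ge(1+\rho)^{H-j}\big(y_j-2\log(j-1+m)\big)+\rho\,\Lambda_{H-j}\log A.\tag{11}$$

*Moreover, $y_H\ge c\,(1+\rho)^H$ for some $c=c(\kappa,\rho)>0$.*

*Parts (i) and (ii) remain true if the factor $e^{-d_k}$ in (P2) is replaced by $1$.*

*Proof.* Let $h\ge2$. For $k<t_{h-1}$, we have $e_{h-1}(k)>\ell_h$. Eq. (10) then gives $e_h(k)\ge\ell_h>\ell_{h+1}$, so $t_h\ge t_{h-1}$. By (P2) and induction on $k$,

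$$p_h(k)\le e^{-D(k)}/A\le1/2\qquad\text{for }k\le t_{h-1}.\tag{12}$$

Under the weaker form of (P2), the bound $1/2$ still holds.

An episode started at any state $h$ loses at least $\ell_h$ in mean reward unless it never stops. Thus, $e_h\ge\ell_h(1-\prod_{i\le h}p_i)$, and

$$\prod_{i\le h}p_i(t_h)\ \ge\ 1-\frac{\ell_{h+1}}{\ell_h}\ \ge\ \begin{cases}3/4,&h=1,\\ h^{-2},&h\ge2.\end{cases}\tag{13}$$

**Part (i):** By (P1), we have $2\delta\ge e_1(t_1)=1-p_1(t_1)\ge e^{-\kappa y_1}/2$. By Eq. (13) and (P1), we have $3/4\le p_1(t_1)\le e^{U(t_1)}/A$.

**Part (ii):** Let $h\ge2$ and $B=\lceil7\log h\rceil$. We claim that $\kappa(y_{i+B}-y_i)\ge\log2$ whenever $1\le i\le h-B$. Suppose this fails for some $i$. For $i<j\le i+B$, we have $t_i\le t_{j-1}$ and hence $p_j(t_i)\le1/2$. Applying (P1) to the stop actions gives $1-p_j(t_{i+B})>1/4$. Since $7\log(4/3)>2$,

$$\prod_{j\le i+B}p_j(t_{i+B})<(3/4)^B<h^{-2}\le(i+B)^{-2}.$$

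This contradicts Eq. (13). Summing the claim over $n_h$ consecutive blocks proves (ii).

**Part (iii):** Eq. (13), (P1), and Eq. (12) give

$$h^{-2}\le p_h(t_h)\le e^{U(t_h)-U(t_{h-1})}\,e^{-y_{h-1}}/A .$$

**Part (iv):** We have $y_h-y_{h-1}\ge\rho\,(U(t_h)-U(t_{h-1}))$. Together with (iii), this gives

$$y_h\ge(1+\rho)\,y_{h-1}+\rho\log A-2\rho\log h .$$

Unrolling from $j$ to $H$ yields

$$y_H\ge(1+\rho)^{H-j}\Big(y_j-2\sum_{i=1}^{H-j}\rho(1+\rho)^{-i}\log(j+i)\Big)+\rho\,\Lambda_{H-j}\log A .$$

The weights $\rho(1+\rho)^{-i}$, $i\ge1$, form a distribution with mean $1+1/\rho$. By Jensen's inequality, the sum is at most $\log(j+1+1/\rho)$. It is also at most $\log H$. Hence, it is at most $\log(j-1+m)$, which proves Eq. (11).

For the last claim, choose $j=j(\kappa,\rho)$ such that $n_j\log2\ge2\kappa\log(j+1+1/\rho)$. If $H\ge j$, then (ii) and Eq. (11) give $y_H\ge(1+\rho)^{H-j}y_1$. If $H<j$, the same inequality follows from $y_H\ge y_1$. Finally, $y_1\ge\log(2)/\kappa$ by (i). ∎

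### A.4 Proof of Theorem 2

**Upper bound:** Let $\eta_h=\delta/(h(h+1))$ and $T_0=0$. Let $T_h$ be the time $T'$ from Lemma 1 with $T=T_{h-1}$ and $\eta=\eta_h$. We claim that every state $s$ in layer $h$ satisfies

$$V_k(s)\ge V^*(s)-\sum_{i\le h}\eta_i\qquad\text{for all }k\ge T_h .$$

Indeed, the claim for layer $h-1$ gives $Q_{T_{h-1}}(s,a)\ge Q^*(s,a)-\sum_{i<h}\eta_i$ for all $a$. This also holds for $h=1$, where the episode ends. Lemma 1 then gives the claim for layer $h$.

Since $\sum_h\eta_h\le\delta$, we obtain $N\le T_H$. Moreover,

$$T_h\le(1+\rho)\,T_{h-1}+\frac{\log A}u+\frac{\log(2h^2/\delta)}d+2,$$

so that

$$T_H\le\sum_{h=1}^H(1+\rho)^{H-h}\Big(\frac{\log A}u+\frac{\log(2h^2/\delta)}d+2\Big).$$

The weights $(1+\rho)^{H-h}/\Lambda_H$ form a geometric distribution conditioned on $h\le H$. Its mean is at most $\min\{H,1+1/\rho\}\le m$. Jensen's inequality now gives Eq. (4).

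**Explicit lower bound:** On the chain, $N\ge t_H=y_H/d$. Eq. (6) follows from Eq. (11) with $j=1$, Lemma 2(i), and $\rho/d=1/u$.

**Uniform lower bound:** Since $\delta\le1/8$ and $A\ge2$, Lemma 2(i) gives

$$t_1\ge\max\Big\{\frac{\log(1/\delta)}{3d},\ \frac{\log A}{2u}\Big\}.\tag{14}$$

As $n_j\sim j/(7\log j)$, there is an absolute integer $j_0\ge2$ such that

$$n_j\log2-2\log(4j)\ge\frac{j}{20\log j}\qquad\text{for all }j\ge j_0 .$$

If $H<2j_0$, then $\Lambda_H$ and $(1+\rho)^H$ are bounded by absolute constants. In this case, Eq. (5) follows from $t_H\ge t_1$ and Eq. (14).

Otherwise, let $j=\max\{j_0,\lfloor m/2\rfloor\}$. Then $j\le H/2$ and $m\le2j+2$, so $j-1+m\le4j$. Eq. (11) and Lemma 2(ii) give

$$t_H\ge(1+\rho)^{H-j}\Big(t_1+\frac{j}{20\,d\log j}\Big)+\Lambda_{H-j}\frac{\log A}{u}.\tag{15}$$

We use four estimates:

1. $(1+\rho)^j\le\max\{3^{j_0},e^{\rho m/2}\}$ is bounded by an absolute constant, because $\rho m\le2\rho+1\le5$.
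2. $j/\log j=\Omega(m/\log(2m))$, because $m/4\le j\le j_0m$.
3. $m(1+\rho)^H\ge\Lambda_H$, because $\sum_{i=0}^{H-1}(1+\rho)^{-i}\le m$.
4. $\Lambda_H=\Lambda_j+(1+\rho)^j\Lambda_{H-j}\le2(1+\rho)^j\Lambda_{H-j}$, because $j\le H-j$.

Inserting these estimates and Eq. (14) into Eq. (15) proves Eq. (5). ∎

## B Proofs of the remaining results

### B.1 Proof of Corollary 1

For a fixed clip range, $u$ and $d$ are constants, $m$ is bounded, and $\Lambda_H=\Theta((1+\rho)^H)$. The first claim thus follows from Eq. (4) and Eq. (5).

For a symmetric schedule $(\varepsilon_k)$, we have $(1-\varepsilon_k)(1+\varepsilon_k)<1$ and therefore $u_k\le d_k\le\log2$. Lemma 2(iv) with $\kappa=\rho=1$ gives $t_H\log2\ge y_H\ge c\,2^H$. ∎

### B.2 Proof of Corollary 2

**Upper bound:** Define $T_0=0,T_1,T_2,\dots$ by repeated use of Lemma 1 with $\eta_j=(\gamma/2)^j$. Let $E_j=\|V^*-V_{T_j}\|_\infty$. Lemma 1 gives $E_j\le\gamma E_{j-1}+\eta_j$. Since $E_0\le1$, it follows that $E_j\le2\gamma^j$. As $\gamma\ge1/2$,

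$$T_j\le(1+\rho)^j\sum_{i\ge1}(1+\rho)^{-i}\Big(\frac{\log A}u+\frac{i\log4}d+2\Big)\le C'(1+\rho)^j\log A,$$

where $C'$ depends only on the clip range. For $j=\lceil\log(2/\delta)/\log(1/\gamma)\rceil$, we have $E_j\le\delta$ and $(1+\rho)^j\le3(2/\delta)^\beta$. By Theorem 1, the error does not increase afterwards.

**Lower bound:** Take the chain built for accuracy $1/8$, with

$$H=1+\Big\lfloor\frac{\log(1/(8\delta))}{\log(1/\gamma)}\Big\rfloor .$$

Multiply the mean reward for stopping at $h$ by $\gamma^{h-1}$, add noise as in Example 1, and discount by $\gamma$. Then $e_h=1-\gamma^{1-h}V_k(h)$ satisfies Eq. (10), and going is again strictly worse exactly when $e_{h-1}>\ell_h$. The bounds on $t_H$ from Appendix A therefore apply unchanged.

For $k<t_H$, we have $\Delta_k>\gamma^{H-1}/8\ge\delta$. By the proof of Eq. (5),

$$t_H\ge c\,(1+\rho)^H\log A\ge c\,(8\delta)^{-\beta}\log A .\qquad∎$$

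### B.3 Proof of Corollary 3

We have $\varepsilon_-/\varepsilon_+\le\rho\le4\varepsilon_-/\varepsilon_+$. Since $\rho\le2$, we also have $e^{\rho H/2}\le(1+\rho)^H\le e^{\rho H}$.

**Part (a):** Eq. (5) gives $N\ge c\,e^{\rho H/2}$. Eq. (4) and $\Lambda_H\le He^{\rho H}$ give $N\le\mathrm{poly}(H)\,e^{\rho H}$. Thus, $N$ is polynomially bounded if and only if $\rho H=O(\log H)$.

**Part (b):** Here, $\rho\le4/H$, so $\Lambda_H\le e^4H$. The claim follows from Eq. (4) with $1/u\le2/\varepsilon_+$, $1/d\le H/\varepsilon_+$, and $m\le H$.

**Part (c):** The chain does not depend on the schedule. We sum Lemma 2(iii) with $u_k=u$ and insert Lemma 2(ii):

$$u\,t_H\ge(H-1)\log A+\sum_{h=2}^H\big(n_{h-1}\log2-2\log h\big).$$

For $H$ above an absolute constant, the right-hand side is $\Omega(H\log A+H^2/\log H)$. For smaller $H$, we use $u\,t_H\ge\log(3A/4)$ from Lemma 2(i). The claim follows because $u\le\varepsilon_+$. ∎

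### B.4 Proof of Theorem 3

Define $u$, $d$, and $g$ from $\varepsilon_-=\varepsilon_+=\varepsilon$. Recall that Appendix A.1 covers action-dependent lower clips.

**Upper bound:** Under Eq. (7), the lower limit for $\pi_{k+1}(a\mid s)$ is $(1-\varepsilon)\pi_k(a\mid s)+\varepsilon\tau/A$. By induction, all probabilities are at least $\tau/A$, and all lower clips lie in $[0,\varepsilon]$.

Define $v$, $G_k$, and $x_k$ as in Appendix A.2. The sets $G_k$ again increase, and Eq. (8) gives

$$x_{k+1}\ge\min\big\{(1+\varepsilon)x_k,\ (1-\varepsilon)x_k+\varepsilon(1-\tau)\big\}.$$

Hence, $z_k=\min\{1,x_k/(1-\tau)\}$ satisfies $z_{k+1}\ge g(z_k)$ and $z_T\ge\tau/A$. Let $n=\lceil\log(A/\tau)/u\rceil+\lceil\log(1/\tau)/d\rceil$. For $k\ge T+n$, Eq. (9) gives $x_k\ge(1-\tau)^2$, and therefore

$$V_k(s)\ge\max_aQ_T(s,a)-2\tau .$$

The number $n$ does not depend on $T$. Induction over the layers, as in Appendix A.4, gives $\Delta_k\le2\tau H=\delta$ for $k\ge Hn$.

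**Lower bound:** Consider any lower clips in $[0,\varepsilon]$ on the chain. Then (P1) holds with $\kappa=1$, $u_k=u$, and $d_k=d$. If going is strictly worse than stopping, a maximizer does not raise its probability, because the old policy is feasible. Thus, the weaker form of (P2) holds. Lemma 2(i) and (ii) give $d\,t_H\ge(1+n_H)\log2$, and $d\le2\varepsilon$. ∎

### B.5 Proof of Corollary 4

**Part (a):** Properties (P1) and (P2) hold with $u_k=u+\zeta$, $d_k=d-\zeta$, and $\kappa=(d+\zeta)/(d-\zeta)$. The bound follows from Lemma 2(iv) and $t_H=y_H/(d-\zeta)$.

Now let $A=2$. At each state, the objective is a concave function of the probability of the first action. Its maximizers form a closed interval, and outside this interval every supergradient points towards it. (At kinks, any supergradient may be used.) The two logits have opposite gradients. Thus, a sign-gradient step of size $\zeta/2$ moves the log-odds by $\zeta$ towards the interval when they are outside it, and by at most $\zeta$ otherwise.

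By Eq. (2), the log-odds of $\pi_k$ are within $u+d$ of the interval. After $(u+d)/\zeta$ or more steps, they are within $\zeta$. Both log-probabilities are $1$-Lipschitz in the log-odds, so the hypothesis holds.

**Part (b):** Eq. (2) and Eq. (3) now hold with $\hat Q_k$ in place of $Q_k$. Hence,

$$\sum_a\big(\pi_{k+1}(a\mid s)-\pi_k(a\mid s)\big)Q_k(s,a)\ge-2\xi .$$

Induction over the layers gives $V_{k+1}\ge V_k-2h\xi$ on layer $h$. It follows that $\hat Q_{k+1}\ge\hat Q_k-2H\xi$.

In Appendix A.2, we replace the level sets by

$$G_k=\{a:\ \hat Q_k(s,a)\ge v-\xi-2H\xi(k-T)\}.$$

These sets are nonempty and increasing, so $x_{T'}\ge1-\eta$ as before. Therefore,

$$V_{T'}(s)\ge\max_aQ_T(s,a)-\eta-2\xi-2H\xi(T'-T).$$

Take $T_h$ and $\eta_h$ from Appendix A.4. By induction on $h$, at time $T_h$ all states in layers $1,\dots,h$ have error at most $\sum_{i\le h}\eta_i+2h\xi+2H\xi T_h$. Each iteration after $T_H$ adds at most $2H\xi$, which proves the claim. ∎

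## C PPO-Clip without noise

Here, we show that the upper bounds fail if Definition 2 is dropped. Take the chain with $H=2$, $\delta=1/8$, and $A\ge1+1/\varepsilon_+$. Use the exact advantages $\hat A_k=Q_k-V_k$.

Initially, $e_1(0)\ge1/2>\ell_2=1/4$. At state $2$, going therefore has negative advantage, and every stop action has positive advantage. Consider a policy that gives going positive probability at this state. The average ratio of the stop actions is then below $A/(A-1)\le1+\varepsilon_+$, so one of them is not clipped. Moving a small amount of probability from *go* to this action strictly increases its term in $L_0$ and does not decrease the term of *go*.

Hence, every maximizer has $\pi_1(\text{go}\mid2)=0$. The optimal action has left the support, and $\Delta_k=1/4$ for all $k\ge1$.
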